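\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}
\usepackage[a4paper,left=2.0cm,right=2.0cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dini}{\mathrm{D}^+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A passive realization of real-time MPC]{A passive realization of constrained real-time model predictive control for port-Hamiltonian plants}
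\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we realize input-constrained model predictive control, together with the dynamics of its optimizer, as a controller that is passive at the physical port of the plant. No passivity constraint is added to the optimal control problem. Instead, the optimizer acts on an internal model, which is tied to the plant by a saturated damper whose gains are bounded in terms of the stage cost. For a shifted projected gradient flow, we prove passivity for every optimizer speed and every horizon. The model may be nonlinear and the problem nonconvex, provided that a terminal cost condition and a growth condition hold. For the primal--dual flow of Preuster, Gernandt and Schaller, we prove passivity above a plant-independent speed, under a decrease condition that can always be met by the choice of the internal model. In both cases, one and the same controller globally stabilizes every zero-state detectable finite-dimensional port-Hamiltonian plant with positive definite and proper energy, and every maximally monotone plant on a Hilbert space that is stabilized by saturated damping. Plant and model only need to have the same number of inputs. If the model and its initial state are exact, the nominal closed loop is reproduced without error. For convex problems, the shifted flow with time constant $\eps$ then has infinite-horizon cost at most the finite-horizon optimal value plus $O(\eps)$.
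\end{abstract}

\maketitle

\section{Introduction}
Two design principles are widely used for physical control systems with bounded inputs. In model predictive control (MPC), an optimal control problem (OCP) is solved online, which gives direct access to performance \cite{RMD}. In control by interconnection (CbI), a passive controller is attached to the port of a port-Hamiltonian system (pHs), and stability follows from the energy balance \cite{SchJ14}. Their guarantees are of a different nature. Stability proofs for MPC typically need the model error to be small, see \cite{MWPNG} for a recent account. If the OCP is solved inexactly, they often need a fast optimizer or fast sampling as well \cite{Zanelli,DCN}. A passive controller tolerates any error that leaves the plant passive, including unmodeled infinite-dimensional dynamics, but passivity says little about cost.

A recent line of work seeks to combine both principles by exploiting that primal--dual gradient flows are pHs \cite{Pham,GS,PGS,vdS26,IvdS}. Gernandt and Schaller \cite{GS} obtain a power-preserving coupling by driving the optimizer with the plant output in place of the state. Preuster, Gernandt and Schaller \cite{PGS} drive it with the state, include input constraints, and recover the MPC law as the time constant $\eps$ of the optimizer tends to zero. Their stability theorem, however, rests on singular perturbations. It assumes that the ideal MPC law stabilizes the true plant, it needs $\eps$ below a plant-dependent threshold, and it is local unless further global hypotheses hold. Proposition~\ref{prop:obstruction} below shows that their coupling can fail to stabilize a detectable pHs globally, for every $\eps$. This leaves the question of whether a controller can implement constrained MPC with an optimizer of finite speed and, at the same time, be passive at the port of the plant.

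In this paper, we give an affirmative answer. Let $u$ and $y$ be the port variables of the plant, and let $\Pi$ be the projection onto the input constraint set. The optimizer is driven by the state $\xi$ of an internal model with predicted output $h(\xi)$, and it proposes an admissible input $v$. For gains $k,\gamma>0$, we set
\begin{equation}\label{eq:intro}
    u=\Pi\bigl(v-\gamma(y-h(\xi))\bigr),\qquad
    \dot\xi=f(\xi)+B\bigl(v+\tfrac{k}{\gamma}(v-u)\bigr).
\end{equation}
Thus, plant and model both receive $v$ and are joined by a saturated damper. If they move alike, the damper exerts no force. If they do not, the force that is actually applied to the plant reacts on the model. We show that the resulting increase of the predicted cost is covered by the running cost and the energy extracted from the plant.

Let us relate this to earlier work. Passive linear quadratic Gaussian controllers go back to \cite{LJ}, and passive observer-based controllers are used in \cite{Toledo} to avoid spillover. The closest result is due to Breiten and Karsai \cite[Thm.~2]{BK}. They show that the exact unconstrained infinite-horizon feedback for the cost $\frac12\int|y|^2+|u|^2$, combined with a collocated observer, is passive if the value function is $C^1$. We take from them the idea of using a cost as storage function. Their identity uses the Hamilton--Jacobi--Bellman equation and the proportionality of the input to the gradient of the value function in the input directions. The former is not available for an unconverged optimizer, and the latter fails under constraints. That a shifted feasible plan gives a cost decrease however slowly it is improved is known for state feedback with an exact model \cite{SMR,DG,FE}, and we use this idea as well. Passivity has also been brought into MPC through additional constraints in the OCP \cite{Raff,Yu}, and it can be enforced by monitoring the exchanged energy and overriding the input \cite{HR}. These approaches can alter the nominal closed loop, which \eqref{eq:intro} does not.

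\noindent\textbf{Contributions and outline.}
After introducing the plants in Section~\ref{sec:prelim}, we proceed in three steps. First, in Section~\ref{sec:passive}, we identify a dissipation inequality for optimizer dynamics that replaces the Hamilton--Jacobi--Bellman equation. Under an explicit bound on $k+\gamma$, it makes \eqref{eq:intro} passive (Theorem~\ref{thm:passive}). Second, in Section~\ref{sec:optimizers}, we prove this inequality for two optimizers. A shifted projected gradient flow satisfies it for all speeds and horizons, for nonlinear models with a terminal cost and a growth condition, and with state constraints expressed by barriers (Theorem~\ref{thm:shift}). The unmodified primal--dual flow of \cite{PGS} satisfies it for a suitable internal model and $\eps$ below a plant-independent threshold (Theorem~\ref{thm:pd}). Third, in Section~\ref{sec:closed}, we deduce global asymptotic stability for all plants of Section~\ref{sec:prelim} that are stabilized by saturated damping, including boundary control systems (Theorem~\ref{thm:stable}). We also show that nominal performance is retained when the model and its initial state are exact (Theorem~\ref{thm:perf}). Section~\ref{sec:examples} contains examples.

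\section{Preliminaries and port-Hamiltonian plants}\label{sec:prelim}
We first fix notation and then describe the plants to be controlled.

\subsection{Notation and preliminaries}
Euclidean norms are denoted by $|\cdot|$. A nonnegative function is \emph{proper} if its sublevel sets are compact, and $C^{1,1}$ stands for differentiable functions with locally Lipschitz derivative. Throughout, $U\subset\R^m$ is compact and convex with $0$ in its interior. The projection $\Pi$ onto $U$ is firmly nonexpansive, and it is the gradient of
\[
    \chi(q)\coloneqq\max_{u\in U}\bigl(\ip qu-\tfrac12|u|^2\bigr)=\ip q{\Pi(q)}-\tfrac12|\Pi(q)|^2 .
\]
For $q,\hat q\in\R^m$, $u\in U$ and $v=\Pi(q)$, we have
\begin{equation}\label{eq:proj}
    \ip{q-v}{u-v}\le0,\qquad
    \ip qu-\tfrac12|u|^2\le\chi(q)-\tfrac12|u-v|^2,\qquad
    \chi(\hat q)\le\chi(q)+\ip v{\hat q-q}+\tfrac12|\hat q-q|^2 .
\end{equation}
The upper right Dini derivative is denoted by $\Dini$. If $\Phi$ and $g$ are continuous and $\Dini\Phi\le g$ everywhere, then $\Phi(t_2)-\Phi(t_1)\le\int_{t_1}^{t_2}g$ for $t_1\le t_2$. Dissipation inequalities $\dot\Phi\le g$ are always meant in this integrated sense.

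We use the following facts on a maximally monotone operator $\calA$ in a Hilbert space \cite[Ch.~II and III]{Brezis}. A monotone operator is maximal if and only if $I+\calA$ is onto. Maximality is preserved when an everywhere defined monotone Lipschitz map is added. The graph of $\calA$ is closed under weak convergence of the arguments and strong convergence of the values. As $s\downarrow0$, the resolvent $(I+s\calA)^{-1}$ converges pointwise to the projection onto $\overline{\operatorname{dom}\calA}$. Finally, $-\dot x\in\calA x$ has a unique Lipschitz solution for each $x(0)\in\operatorname{dom}\calA$.

\subsection{Port-Hamiltonian plants}
\begin{defn}\label{def:plant}
A \emph{plant} with state $x_p\in X$, energy $H$ and port variables $u,y\in\R^m$ is a system of one of the following two types.
\begin{enumerate}[(a)]
\item $X=\R^{n_p}$ and
\[
    \dot x_p=f_p(x_p)+B_p(x_p)u,\qquad y=B_p(x_p)^\top\nabla H(x_p),
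\]
where $f_p,B_p,\nabla H$ are locally Lipschitz, $H$ is positive definite and proper, and $\ip{\nabla H}{f_p}\le0$.
\item $X$ is a real Hilbert space, $H=\frac12\|\cdot\|^2$, and
\[
    (-\dot x_p,u)\in M(x_p,y),
\]
where $M$ is a maximally monotone, possibly multivalued operator in $X\times\R^m$ with $0\in M(0)$.
\end{enumerate}
\end{defn}
Type (a) contains the plants of \cite{PGS} whose energy is minimal at the origin. Type (b) is a Hilbert space version of the monotone pHs of \cite{CamSch}. It allows for unbounded input operators and contains the impedance passive linear system nodes \cite{Staffans} with finite-dimensional port.

Our controller acts on the plant through a law of the form
\begin{equation}\label{eq:damper}
    u=\Pi(a-\gamma y),
\end{equation}
where $\gamma>0$ is fixed and $a$ is a signal. We say that the plant is \emph{stabilized by damping} if all solutions with $a=0$ tend to zero.

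\begin{lem}\label{lem:plant}
There is a closed set $X_0\subset X$, with $X_0=X$ for type \textup{(a)}, such that for $x_p(0)\in X_0$ and $a\in L^2_{\mathrm{loc}}([0,\infty),\R^m)$ the plant with \eqref{eq:damper} has a unique global solution $(x_p,u)$ with $x_p$ continuous in $X_0$. For type \textup{(b)}, $X_0$ is the closure of the domain of the damped generator, and solutions are understood as limits of strong solutions, as constructed below. Moreover:
\begin{enumerate}[(i)]
\item $\gamma\frac{\mathrm d}{\mathrm dt}H(x_p)\le\ip u{a-u}$.
\item For each $R$ there are $\delta,C>0$ such that two solutions with the same initial state and $H(x_p(0))\le R$ satisfy $\|u_1-u_2\|_{L^2(0,t)}\le C\|a_1-a_2\|_{L^2(0,t)}$ for $t\le\delta$.
\item If the plant is stabilized by damping and $a\in L^2(0,\infty)$, then $x_p(t)\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $0\in U$, the first inequality in \eqref{eq:proj} shows that \eqref{eq:damper} implies
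\begin{equation}\label{eq:supply}
    \gamma\ip uy\le\ip u{a-u}\le\tfrac14|a|^2 .
\end{equation}
For type (a), this gives (i) and global existence. Since $U$ is bounded, (ii) follows from Gronwall's lemma. If $a\in L^2(0,\infty)$, then (i) and \eqref{eq:supply} show that $x_p$ is bounded and that $H(x_p(t))$ has a limit $H_\infty$. Choose $t_j\to\infty$ such that $x_p(t_j)$ converges. By Gronwall's lemma, $x_p(t_j+\cdot)$ converges locally uniformly to a solution with $a=0$, whose energy is identically $H_\infty$. This solution tends to zero, so $H_\infty=0$, which proves (iii).

For type (b) and constant $a\in\R^m$, define
\[
    \calA_ax\coloneqq\{\zeta\in X: (\zeta,\Pi(a-\gamma y))\in M(x,y)\text{ for some }y\}.
\]
Take two tuples $(a,x,\zeta,y,u)$ related in this way, and write $\Delta$ for their difference. Monotonicity of $M$ and firm nonexpansiveness give
\begin{equation}\label{eq:incr}
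    -\gamma\ip{\Delta\zeta}{\Delta x}\le\gamma\ip{\Delta u}{\Delta y}\le\ip{\Delta u}{\Delta a-\Delta u}\le\tfrac12\bigl(|\Delta a|^2-|\Delta u|^2\bigr).
\end{equation}
Hence $\calA_a$ is monotone, and $u$ is a continuous function of $(x,\zeta)$ on its graph.

To prove maximality, let $g\in X$ and $G(x,y)\coloneqq(x-g,-\Pi(a-\gamma y))$. Then $M+G$ is maximally monotone. If $U$ contains the ball of radius $r$ about the origin, then $\ip{\Pi(q)}q\ge\chi(q)\ge r|q|-r^2/2$. Therefore $\ip{G(x,y)}{(x,y)}\ge\|x\|^2-\|g\|\|x\|+r|y|-C$, which is positive outside a bounded set. As $0\in M(0)$, the zeros of $M+G+sI$ stay bounded for $s\downarrow0$. A weak limit point is a zero of $M+G$, so $g$ is in the range of $I+\calA_a$.

By \eqref{eq:incr}, the resolvents $x_i=(I+s\calA_{a_i})^{-1}g$ satisfy $2\gamma\|\Delta x\|^2\le s|\Delta a|^2$. Letting $s\downarrow0$, we see that $X_0\coloneqq\overline{\operatorname{dom}\calA_a}$ does not depend on $a$. For strong solutions, \eqref{eq:incr} yields
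\begin{equation}\label{eq:contr}
    \gamma\|\Delta x_p(t)\|^2+\int_0^t|\Delta u|^2\le\gamma\|\Delta x_p(0)\|^2+\int_0^t|\Delta a|^2 .
\end{equation}
We extend the solution map by density to $x_p(0)\in X_0$, by concatenation to step functions $a$, and by density to $a\in L^2_{\mathrm{loc}}$. Each extension is unique and preserves \eqref{eq:contr}, which gives (ii). Comparison with the zero solution in \eqref{eq:incr} gives (i), which passes to the limit as well. Finally, compare $x_p$ with the solution that starts from $x_p(s)$ with $a=0$. By \eqref{eq:contr}, $\gamma\limsup_{t\to\infty}\|x_p(t)\|^2\le\int_s^\infty|a|^2$ for every $s$. This proves (iii).
\end{proof}

A plant of type (a) is \emph{zero-state detectable} if every solution with $u\equiv0$ and $y\equiv0$ tends to zero. Since $\ip y{\Pi(-\gamma y)}<0$ for $y\ne0$, LaSalle's principle shows that this is equivalent to being stabilized by damping.

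\section{Passivity of the optimization-based controller}\label{sec:passive}
The controller is built from data that need not be related to the plant. Let $\Omega\subset\R^n$ be an open neighborhood of the origin, let $f:\Omega\to\R^n$ and $h:\Omega\to\R^m$ be locally Lipschitz with $f(0)=0$, and let $B\in\R^{n\times m}$. The \emph{internal model} is
\begin{equation}\label{eq:model}
    \dot\xi=f(\xi)+Bb .
\end{equation}
Its input $b$ is not required to lie in $U$. The stage cost is $\ell(x)+\frac\alpha2|u|^2$, where $\alpha>0$ and $\ell:\Omega\to[0,\infty)$ is continuous and positive definite. We regard the model and an optimizer with state $w$ as one system.

\begin{defn}\label{def:planner}
Let $\calW$ be a Hilbert space and $0\in Z\subset\Omega\times\calW$. Consider a causal, time-invariant system which has, for each $z_0\in Z$ and each bounded measurable $b$, a unique maximal continuous trajectory $z=(\xi,w)$ in $Z$, where $\xi$ solves \eqref{eq:model}. Let $q:Z\to\R^m$ and $S:Z\to[0,\infty)$ be continuous, and set $v\coloneqq\Pi(q)$. For $\sigma\ge0$, the system is a \emph{$\sigma$-planner} if the following hold.
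\begin{enumerate}[(P1)]
\item For each $R$ there are $\delta,C>0$ and a compact set $K\subset\Omega$ with the following property. If $S(z_0)\le R$ and $|b_1|,|b_2|\le R$, both trajectories from $z_0$ exist on $[0,\delta]$, and there $\xi_i(t)\in K$ and
\[
    |\xi_1(t)-\xi_2(t)|+|q(z_1(t))-q(z_2(t))|\le C\int_0^t|b_1-b_2| .
\]
\item $S(0)=0$, and $S(z_j)\to0$ implies $z_j\to0$.
\item To each trajectory there belongs a function $\calD\ge0$ of time such that
\begin{equation}\label{eq:HJ}
    \dot S\le-\ell(\xi)+\alpha\bigl(\chi(q)-\ip qb\bigr)+\sigma N-\calD,\qquad
    N\coloneqq\ell(\xi)+\tfrac\alpha2|v|^2+\alpha|b-v|^2 .
\end{equation}
\item If $\xi(t)\to0$, $v\in L^2(0,\infty)$ and $\calD\in L^1(0,\infty)$ along a global trajectory, then $w(t)\to0$.
\end{enumerate}
\end{defn}

The essential property is (P3). If $S$ is a $C^1$ infinite-horizon value function and $q=-\frac1\alpha B^\top\nabla S$, then equality in \eqref{eq:HJ} with $\sigma=0$ and $\calD=0$ is the Hamilton--Jacobi--Bellman equation. In (P3), the inequality is required along the optimizer dynamics and for arbitrary $b$.

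For $k,\gamma>0$ and $c\coloneqq k/\gamma$, the controller \eqref{eq:intro} consists of a planner and the coupling
\begin{equation}\label{eq:coupling}
    a=v+\gamma h(\xi),\qquad u=\Pi(a-\gamma y),\qquad b=v+c\,(v-u).
\end{equation}
\begin{assumption}\label{ass:gain}
We have $\alpha(k+\gamma)^2|h(\xi)|^2\le\ell(\xi)$ for all $\xi\in\Omega$, and $\sigma\max\{1,c\}\le\frac1{25}$.
\end{assumption}
If $|h|^2/\ell$ is bounded, the first condition only limits the size of the gains. The second one is void for $\sigma=0$.

\begin{thm}\label{thm:passive}
Consider a $\sigma$-planner with the coupling \eqref{eq:coupling}, and let Assumption~\ref{ass:gain} hold. For all $z_0\in Z$ and $y\in L^1_{\mathrm{loc}}([0,\infty),\R^m)$, the controller has a unique global trajectory in $Z$. It satisfies $u(t)\in U$ and
\begin{equation}\label{eq:passive}
    \dot S\le-\alpha k\ip uy-\tfrac14Q-\calD,\qquad Q\coloneqq\ell(\xi)+\tfrac\alpha2|v|^2+\alpha c|u-v|^2 .
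\end{equation}
Thus, the controller is passive from $y$ to $-u$ with storage function $S/(\alpha k)$.
\end{thm}
\begin{proof}
We first show that, for any measurable $u$ with values in $U$ and with $a,b$ as in \eqref{eq:coupling},
\begin{equation}\label{eq:key}
    \dot S\le-\alpha c\ip u{a-u}-\tfrac14Q-\calD .
\end{equation}
Because $v-b=c(u-v)$ and $u\in U$, the first inequality in \eqref{eq:proj} gives
\[
    \chi(q)-\ip qb=-\tfrac12|v|^2+c\ip q{u-v}\le-\tfrac12|v|^2+c\ip v{u-v}.
\]
This step removes the possibly large quantity $q$. It is the reason for feeding the saturated force $u-v$ back into the model. Next,
\[
    \ip v{u-v}=-\ip u{a-u}-|u-v|^2+\gamma\ip u{h(\xi)} .
\]
Inserting both relations into \eqref{eq:HJ} and using $N\le\max\{1,c\}Q$, we obtain
\[
    \dot S\le-\alpha c\ip u{a-u}-\tfrac{24}{25}Q+\alpha k\ip u{h(\xi)}-\calD .
\]
By the Cauchy--Schwarz inequality, $|u|^2\le(1+\frac1{2c})(|v|^2+2c|u-v|^2)$. Since $k^2(1+\frac1{2c})\le(k+\gamma)^2$, this yields
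\[
    \alpha^2k^2|u|^2|h(\xi)|^2\le2\alpha(k+\gamma)^2|h(\xi)|^2\bigl(Q-\ell(\xi)\bigr)\le2\ell(\xi)\bigl(Q-\ell(\xi)\bigr)\le\tfrac12Q^2 .
\]
As $\frac{24}{25}-\frac1{\sqrt2}>\frac14$, \eqref{eq:key} follows. Together with \eqref{eq:supply}, it gives \eqref{eq:passive}.

For existence and uniqueness, consider the closed subset of $L^2(0,\delta)$ given by $|b|\le(1+2c)\max_{u\in U}|u|$ a.e. The composition $b\mapsto(v,a)\mapsto u\mapsto v+c(v-u)$ maps this set into itself. By (P1), the first map has Lipschitz constant $O(\delta)$ in $L^2(0,\delta)$, and $a\mapsto u$ is nonexpansive. Hence the composition is a contraction for some $\delta$ that depends only on a bound for $S(z_0)$. By \eqref{eq:passive} and the boundedness of $U$, the storage is bounded on bounded time intervals. The construction can therefore be continued to $[0,\infty)$.
\end{proof}

\begin{rem}
Whenever the projection defining $u$ is inactive, the model equation reads $\dot\xi=f(\xi)+Bu+(k+\gamma)B(y-h(\xi))$. So $\xi$ is the state of a collocated observer, as in \cite{BK}, whose innovation is clipped at the input constraint.
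\end{rem}

\section{Well-posedness and dissipativity of open-loop optimizer dynamics}\label{sec:optimizers}
In this part, we construct two planners. No plant is involved.

\subsection{Shifted projected gradient dynamics}
Fix a horizon $T>0$ and an open terminal region $\Omega_f\subset\Omega$ containing the origin.

\begin{assumption}\label{ass:ocp}
The functions $f$ and $\ell$ are $C^{1,1}$, and $\ell$ is proper on $\Omega$. Moreover:
\begin{itemize}
\item the terminal cost $F:\Omega_f\to[0,\infty)$ is $C^{1,1}$ and proper, $F(0)=0$, and
\begin{equation}\label{eq:terminal}
    \min_{u\in U}\Bigl(\ell(x)+\tfrac\alpha2|u|^2+\ip{\nabla F(x)}{f(x)+Bu}\Bigr)\le0,\qquad x\in\Omega_f;
\end{equation}
\item there are a proper $C^1$ function $\Lambda:\Omega\to[0,\infty)$ and $C_\Lambda>0$ with $|\ip{\nabla\Lambda(x)}{f(x)+Bu}|\le C_\Lambda(1+\ell(x))$ on $\Omega\times U$.
\end{itemize}
\end{assumption}

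\begin{rem}\label{rem:terminal}
A terminal cost exists whenever $(\mathrm Df(0),B)$ is stabilizable. Indeed, the construction of \cite{CA} gives a positive definite quadratic form $F_0$ that satisfies \eqref{eq:terminal} on a small ellipsoid $\Omega_f=\{F_0<r\}$. Then $F=F_0/(1-F_0/r)$ is proper and satisfies \eqref{eq:terminal}, because $\nabla F$ is $\nabla F_0$ times a factor that is at least one. For $\Omega=\R^n$, one can take $\Lambda=\log(1+|x|^2)$ if $|f(x)|\le C(1+|x|)(1+\ell(x))$. State constraints enter through barriers, in the spirit of \cite{WH}. If $\Omega=\{g>0\}$ is bounded, $g\in C^1(\R^n)$, $f$ is bounded on $\Omega$ and $1/g\le C(1+\ell)$, one can take $\Lambda=\log(\max g/g)$.
\end{rem}

Let $\calU$ be the set of $U$-valued functions in $\calW\coloneqq L^2([0,T],\R^m)$. For $z=(\xi,w)\in\Omega\times\calU$, the \emph{prediction} $x$ solves $\partial_\tau x=f(x)+Bw$, $x(0)=\xi$. Let $Z$ be the set of all $z$ whose prediction exists in $\Omega$ on $[0,T]$ and ends in $\Omega_f$. Note that $0\in Z$. On $Z$, define the cost
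\begin{equation}\label{eq:J}
    J(z)\coloneqq\int_0^T\ell(x(\tau))+\tfrac\alpha2|w(\tau)|^2\dd\tau+F(x(T)),
\end{equation}
as well as the adjoint state and the associated control
\[
    \partial_\tau\lambda=-\mathrm Df(x)^\top\lambda+\nabla\ell(x),\quad\lambda(T)=-\nabla F(x(T)),\qquad
    \bar w\coloneqq\Pi\bigl(\tfrac1\alpha B^\top\lambda\bigr).
\]
The residual $e\coloneqq\bar w-w$ vanishes if and only if $w$ satisfies Pontryagin's optimality condition. For $\eps>0$, the optimizer dynamics and their output are
\begin{equation}\label{eq:shift}
    \partial_tw=\partial_\tau w+\tfrac1\eps(\bar w-w),\qquad w(t,T)=\bar w(t,T),\qquad q=\tfrac1\alpha B^\top\lambda(t,0).
\end{equation}
The transport term moves the plan along with the horizon. Solutions are defined along characteristics, that is,
\begin{equation}\label{eq:mild}
    w(t,\tau)=\mathrm e^{-(t-t_0)/\eps}\,w^{\mathrm{in}}+\frac1\eps\int_{t_0}^t\mathrm e^{-(t-s)/\eps}\,\bar w(s,\tau+t-s)\dd s,
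\end{equation}
where $t_0=\max\{0,t+\tau-T\}$, and $w^{\mathrm{in}}=w_0(t+\tau)$ if $t+\tau<T$ and $w^{\mathrm{in}}=\bar w(t_0,T)$ otherwise. For $\tau=0$, this formula defines the outflow $\omega(t)\coloneqq w(t,0)$ for a.e.\ $t$. The proposed input is $v(t)=\bar w(t,0)$, which in general differs from $\omega(t)$.

Small shifts are not uniformly close to the identity in $L^2$, so we also use the weaker distance
\[
    d(z_1,z_2)\coloneqq|\xi_1-\xi_2|+\max_{\tau\in[0,T]}\Bigl|\int_0^\tau(w_1-w_2)\Bigr| .
\]
\begin{lem}\label{lem:sens}
Let Assumption~\ref{ass:ocp} hold and let $R>0$. There are $\rho,C>0$ and compact sets $K\subset\Omega$, $K_f\subset\Omega_f$ with the following property. If $z_1,z_2\in\R^n\times\calU$ have $d$-distance at most $\rho$ from $\{J\le R\}$, then they belong to $Z$, their predictions lie in $K$ and end in $K_f$, and
\begin{gather}
    \|x_1-x_2\|_\infty+\|\lambda_1-\lambda_2\|_\infty\le C\,d(z_1,z_2),\label{eq:lip}\\
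    \Bigl|J(z_2)-J(z_1)+\ip{\lambda_1(0)}{\xi_2-\xi_1}-\ip{\alpha w_1-B^\top\lambda_1}{w_2-w_1}_\calW-\tfrac\alpha2\|w_2-w_1\|_\calW^2\Bigr|\le C\,d(z_1,z_2)^2.\label{eq:taylor}
\end{gather}
\end{lem}
\begin{proof}
If $J(z)\le R$, then $F(x(T))\le R$, and $\ell(x(\tau_0))\le R/T$ for some $\tau_0$. Hence
\begin{equation}\label{eq:Lambda}
    \Lambda(x(\tau))\le\max_{\{\ell\le R/T\}}\Lambda+C_\Lambda(T+R),\qquad\tau\in[0,T].
\end{equation}
Let $K$ and $K_f$ be compact neighborhoods of the resulting sublevel sets of $\Lambda$ and $F$. Since $x(\tau)=\xi+B\int_0^\tau w+\int_0^\tau f(x)$, Gronwall's lemma shows that two predictions differ by at most $Cd$ as long as both stay in $K$. For small $\rho$, this gives the claimed inclusions and the bound on $x_1-x_2$. A second application of Gronwall's lemma gives the bound on $\lambda_1-\lambda_2$. For $\Delta x=x_2-x_1$, we have
\[
    \partial_\tau\ip{\lambda_1}{\Delta x}=\ip{\nabla\ell(x_1)}{\Delta x}+\ip{B^\top\lambda_1}{w_2-w_1}+O(|\Delta x|^2).
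\]
Integrating over $[0,T]$ and expanding $\ell$ and $F$ to first order yields \eqref{eq:taylor}.
\end{proof}

\begin{thm}\label{thm:shift}
Let Assumption~\ref{ass:ocp} hold. For all $\eps>0$ and $T>0$, the system \eqref{eq:model}, \eqref{eq:shift} is a $0$-planner with
\[
    S=J,\qquad\calD=\tfrac\alpha\eps\|e\|_\calW^2+\tfrac\alpha2|\omega-v|^2 .
\]
\end{thm}
\begin{proof}
We start with well-posedness and (P1). Let $J(z_0)\le R$ and $|b|\le R$. For small $\delta$, equation \eqref{eq:model} has a solution on $[0,\delta]$ that stays close to $\xi_0$ and depends Lipschitz continuously on $b\in L^1$. Given any $\bar w\in C([0,\delta]\times[0,T],U)$, formula \eqref{eq:mild} defines $w\in C([0,\delta],\calU)$, since its right-hand side is a convex combination of points of $U$. For $\tau<T-t$, we have $w(t,\tau)=w_0(t+\tau)+O(t)$. Thus $d(z(t),z_0)=O(t)$, uniformly in $z_0$, $b$ and $\bar w$, and Lemma~\ref{lem:sens} applies to $z(t)$ if $\delta$ is small. The adjoint states of $z(t)$ then define a new function $\Pi(\frac1\alpha B^\top\lambda)\in C([0,\delta]\times[0,T],U)$. By \eqref{eq:mild},
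\[
    \|w_1(t)-w_2(t)\|_{L^1}\le(1+T/\eps)\,t\,\|\bar w_1-\bar w_2\|_\infty .
\]
In view of \eqref{eq:lip}, the map just described is a contraction for small $\delta$, and its fixed point depends Lipschitz continuously on $\xi(\cdot)$ in the maximum norm. This proves existence, uniqueness and (P1).

If $J(z_j)\to0$, then $w_j\to0$. The predictions lie in a common compact set, they are uniformly Lipschitz, and $\int_0^T\ell(x_j)\to0$. Since $\ell$ is positive definite, $\xi_j\to0$. This is (P2).

To prove (P3), let $b$ be continuous at first. By time invariance, it suffices to estimate a Dini derivative at $t=0$. Quantities without index refer to this time, and $z_s=(\xi_s,w_s)$ is the state at time $s\downarrow0$. We compare $z_s$ with the purely shifted state $\tilde z_s\coloneqq(x(s),\tilde w_s)$, where
\[
    \tilde w_s(\tau)\coloneqq w(\tau+s)\quad\text{for }\tau<T-s,\qquad\tilde w_s(\tau)\coloneqq\bar w(T)\quad\text{for }\tau\ge T-s .
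\]
Both states have $d$-distance $O(s)$ from $z$. The prediction of $\tilde z_s$ follows $x(s+\cdot)$ and then continues from $x(T)$ with the constant input $\bar w(T)=\Pi(-\frac1\alpha B^\top\nabla F(x(T)))$. This input is the minimizer in \eqref{eq:terminal} at $x(T)$. Therefore,
\begin{equation}\label{eq:step1}
    J(\tilde z_s)-J(z)\le-s\,\ell(\xi)-\frac\alpha2\int_0^s|w|^2\dd\tau+o(s).
\end{equation}
Next, \eqref{eq:model}, \eqref{eq:mild} and the joint continuity of $\bar w$ in $(t,\tau)$ give
\[
    \xi_s-x(s)=B\int_0^s(b-w(\tau))\dd\tau+o(s),\qquad
    w_s(\tau)-\tilde w_s(\tau)=\begin{cases}\frac s\eps\,e(\tau+s)+o(s),&\tau<T-s,\\ o(1),&\tau>T-s,\end{cases}
\]
uniformly for a.e.\ $\tau$. In particular, $\|w_s-\tilde w_s\|^2_\calW=o(s)$. By \eqref{eq:lip}, the adjoint state of $\tilde z_s$ converges uniformly to $\lambda$. Thus \eqref{eq:taylor} with $z_1=\tilde z_s$ and $z_2=z_s$ yields
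\begin{equation}\label{eq:step2}
    J(z_s)-J(\tilde z_s)=-\alpha\int_0^s\ip q{b-w(\tau)}\dd\tau+\frac s\eps\ip{\alpha w-B^\top\lambda}e_\calW+o(s).
\end{equation}
The first inequality in \eqref{eq:proj} gives $\ip{\alpha w-B^\top\lambda}e\le-\alpha|e|^2$ pointwise. Adding \eqref{eq:step1} and \eqref{eq:step2} and applying the second inequality in \eqref{eq:proj} with $u=w(\tau)$, we find
\[
    J(z_s)-J(z)+\frac\alpha2\int_0^s|w(\tau)-v|^2\dd\tau\le s\Bigl(-\ell(\xi)+\alpha\bigl(\chi(q)-\ip qb\bigr)-\frac\alpha\eps\|e\|_\calW^2\Bigr)+o(s).
\]
Since $\omega(t)=w(0,t)+O(t)$ for a.e.\ small $t$ and $v(\cdot)$ is continuous, the integral on the left equals $\int_0^s|\omega(t)-v(t)|^2\dd t+o(s)$. Hence, at every time,
\[
    \Dini\Bigl(J(z(t))+\frac\alpha2\int_0^t|\omega-v|^2\Bigr)\le-\ell(\xi)+\alpha\bigl(\chi(q)-\ip qb\bigr)-\frac\alpha\eps\|e\|_\calW^2 .
\]
The right-hand side is continuous, so \eqref{eq:HJ} holds with $\sigma=0$. A bounded measurable $b$ is an $L^1$-limit of uniformly bounded continuous inputs. On the intervals from (P1), the corresponding $\xi$ and $\bar w$ converge uniformly, and by \eqref{eq:mild} so do $w$ and $\omega$. Thus \eqref{eq:HJ} passes to the limit.

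Finally, integration along characteristics gives $w(t,\tau)=\omega(t+\tau)-\frac1\eps\int_0^\tau e(t+s,\tau-s)\dd s$. By Minkowski's inequality,
\[
    \|w(t)\|_\calW\le\|\omega\|_{L^2(t,t+T)}+\frac1\eps\int_t^{t+T}\|e(s)\|_\calW\dd s .
\]
If $v\in L^2$ and $\calD\in L^1$, then $\omega$ and $\|e\|_\calW$ lie in $L^2(0,\infty)$, and (P4) follows.
\end{proof}

\subsection{Primal--dual gradient dynamics}
The flow \eqref{eq:shift} evaluates a gradient, and hence a state and an adjoint equation, at each instant. The primal--dual flow of \cite{PGS} avoids this. As in that paper, let $U$ be a box, $\Omega=\R^n$, $A\in\R^{n\times n}$, and let $\ell$ be strongly convex with globally Lipschitz gradient. Consider
\[
    V(\xi)\coloneqq\min\Bigl\{\int_0^T\ell(x)+\tfrac\alpha2|u|^2\dd\tau:\ \partial_\tau x=Ax+Bu,\ x(0)=\xi,\ u\in\calU\Bigr\}.
\]
The optimizer state is now $w=(x,\lambda,\lambda_0)\in\calW\coloneqq L^2([0,T],\R^n)^2\times\R^n$, and the dynamics are
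\begin{equation}\label{eq:pd}
    \eps\dot w=\calS(w)-\begin{bmatrix}0\\0\\\xi\end{bmatrix},\qquad
    \calS(w)\coloneqq\begin{bmatrix}\partial_\tau\lambda+A^\top\lambda-\nabla\ell(x)\\ \partial_\tau x-Ax-B\Pi(\frac1\alpha B^\top\lambda)\\ x(0)\end{bmatrix},\qquad q=\tfrac1\alpha B^\top\lambda_0 .
\end{equation}
The domain of $\calS$ consists of all $w$ with $x,\lambda\in H^1$, $\lambda(0)=\lambda_0$ and $\lambda(T)=0$. We use the following results from \cite[Thms.~3.3, 3.4, 4.1 and the proof of Thm.~4.2]{PGS}.
\begin{itemize}
\item $\calS$ is the sum of a skew-adjoint operator and a globally Lipschitz map. Solutions are understood in the mild sense.
\item For constant $\xi$, there is a unique equilibrium $w^\star(\xi)=(x^\star,\lambda^\star,\lambda_0^\star)$, which consists of the optimal state and its adjoint. The map $w^\star$ is globally Lipschitz with $w^\star(0)=0$. The MPC law is $\kappa\coloneqq\Pi(q^\star)$, where $q^\star\coloneqq\frac1\alpha B^\top\lambda_0^\star$.
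\item There are an equivalent norm $\|\cdot\|_*$ on $\calW$ and $\eta>0$, independent of $\xi$ and $\eps$, such that for constant $\xi$
\begin{equation}\label{eq:frozen}
    \|w(t)-w^\star(\xi)\|_*\le\mathrm e^{-\eta t/\eps}\|w(0)-w^\star(\xi)\|_* .
\end{equation}
\end{itemize}
The function $V$ is convex, and $-\lambda_0^\star$ is a continuous selection of its subdifferential, so $\nabla V=-\lambda_0^\star$. Moreover, $|\xi|^2\le CV(\xi)$, since a solution of $\partial_\tau x=Ax+Bu$ is bounded pointwise by a multiple of the $L^2$-norms of $x$ and $u$.

\begin{thm}\label{thm:pd}
In this setting, let $\sigma>0$. Suppose that the drift of the internal model satisfies $|f(\xi)|\le C|\xi|$ and
\begin{equation}\label{eq:decrease}
    \ip{\nabla V(\xi)}{f(\xi)+B\kappa(\xi)}+\bigl(1-\tfrac\sigma2\bigr)\ell(\xi)+\tfrac\alpha2|\kappa(\xi)|^2\le0,\qquad\xi\in\R^n .
\end{equation}
Then there are $\eps^\star,\nu>0$ such that \eqref{eq:model}, \eqref{eq:pd} is a $\sigma$-planner for all $\eps\le\eps^\star$, with $\calD=0$ and
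\[
    S(\xi,w)=V(\xi)+\nu\eps\|w-w^\star(\xi)\|_*^2 .
\]
\end{thm}
\begin{proof}
Property (P1) follows from Gronwall's lemma, and (P2) from $|\xi|^2\le CV(\xi)$ and the continuity of $w^\star$. For (P3), we adapt the composite Lyapunov argument of \cite[Thm.~5.4]{PGS}. As before, we may assume that $b$ is continuous. By \eqref{eq:decrease}, $B^\top\nabla V=-\alpha q^\star$, the last inequality in \eqref{eq:proj} and Young's inequality,
\begin{align*}
    \tfrac{\mathrm d}{\mathrm dt}V(\xi)&\le-\bigl(1-\tfrac\sigma2\bigr)\ell(\xi)+\alpha\bigl(\chi(q^\star)-\ip{q^\star}b\bigr)\\
    &\le-\ell(\xi)+\alpha\bigl(\chi(q)-\ip qb\bigr)+\tfrac\sigma2N+\tfrac\alpha2\bigl(1+\tfrac1\sigma\bigr)|q-q^\star|^2 .
\end{align*}
Set $E\coloneqq\|w-w^\star(\xi)\|_*$, and choose $\nu$ such that the last term is at most $\nu\eta E^2$. Let $L$ be a Lipschitz constant of $w^\star$ for $\|\cdot\|_*$. Freezing $\xi$ at time $t$ changes $w(t+s)$ by $O(s^2)$. Hence \eqref{eq:frozen} gives $\Dini E\le-\frac\eta\eps E+L|\dot\xi|$, and so
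\[
    \Dini(\eps E^2)\le-\eta E^2+\tfrac{\eps^2L^2}\eta|\dot\xi|^2 .
\]
By the linear growth of $f$ and the strong convexity of $\ell$, we have $|\dot\xi|^2\le C_1N$ for some $C_1>0$. Adding the estimates proves \eqref{eq:HJ} whenever $\eps^2\le(\eps^\star)^2\coloneqq\sigma\eta/(2\nu L^2C_1)$. Finally, comparison with the flow for $\xi=0$ gives $\eps\Dini\|w\|_*\le-\eta\|w\|_*+C|\xi|$, which implies (P4).
\end{proof}

Condition \eqref{eq:decrease} resembles \cite[Assumption~5.1]{PGS}, but it concerns the internal model, which the designer chooses.

\begin{lem}\label{lem:drift}
Let $\sigma>0$. The hypotheses of Theorem~\ref{thm:pd} hold in each of the following cases:
\begin{enumerate}[(i)]
\item $A$ and $T$ are arbitrary, and $f(\xi)=A\xi-\varphi\xi$ with a sufficiently large constant $\varphi$;
\item $A$ is Hurwitz, $T$ is sufficiently large, and $f(\xi)=A\xi$.
\end{enumerate}
Moreover, let $(A,B)$ be stabilizable, let $f_p(\xi)=A\xi+o(|\xi|)$ be locally Lipschitz, and let $T$ be sufficiently large. Then they hold for some $f$ that equals $f_p$ near the origin.
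\end{lem}
\begin{proof}
For $f(\xi)=A\xi$, the left-hand side of \eqref{eq:decrease} is at most $C|\xi|^2$. By convexity, $\ip{\nabla V(\xi)}\xi\ge V(\xi)\ge|\xi|^2/C$. This proves (i).

The function $\ip{\lambda^\star}{Ax^\star}+\alpha\chi(\frac1\alpha B^\top\lambda^\star)-\ell(x^\star)$ is constant in $\tau$. Comparing $\tau=0$ and $\tau=T$ shows that, for $f(\xi)=A\xi$, the left-hand side of \eqref{eq:decrease} equals $\ell(x^\star(T))-\frac\sigma2\ell(\xi)$. If $A$ is Hurwitz, the input $u=0$ shows that the optimal values for all horizons are bounded by $\Gamma\ell$ for some $\Gamma$. The optimal cost $r(\tau)$ that remains after time $\tau$ then satisfies $r\le\Gamma\ell(x^\star)\le-\Gamma\partial_\tau r$. The state is bounded in terms of the cost on any unit interval containing the given time. Hence, for $T\ge1$,
\[
    \ell(x^\star(T))\le Cr(T-1)\le C\Gamma\mathrm e^{-(T-1)/\Gamma}\ell(\xi),
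\]
with $C$ independent of $T$. This proves (ii).

If $(A,B)$ is only stabilizable, a linear feedback gives the bound $\Gamma\ell$ near the origin. Since $|x^\star(\tau)|^2\le CV(\xi)$ uniformly in $T\ge1$, the above estimate remains valid for small $\xi$. Fix $T$ such that $\ell(x^\star(T))\le\frac\sigma4\ell(\xi)$. As $\ip{\nabla V(\xi)}{f_p(\xi)-A\xi}=o(|\xi|^2)$, the drift $f_p$ satisfies \eqref{eq:decrease} on a ball. The condition is affine in $f(\xi)$, so we may join $f_p$ to the drift in (i) by a cutoff function supported in this ball.
\end{proof}

\section{Closed-loop: Global stability and performance}\label{sec:closed}
We now connect the controller to a plant. The total energy is
\[
    \calE\coloneqq S(z)+\alpha kH(x_p),
\]
and $\calE_0$ denotes its initial value.

\begin{thm}\label{thm:stable}
Consider a $\sigma$-planner with the coupling \eqref{eq:coupling}, and let Assumption~\ref{ass:gain} hold. For every plant from Definition~\ref{def:plant} and every initial state in $X_0\times Z$, the closed loop has a unique global solution. It satisfies $u(t)\in U$, $z(t)\in Z$, $z(t)\to0$ and
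\begin{equation}\label{eq:energy}
    \dot\calE\le-\tfrac14Q-\calD .
\end{equation}
If the plant is stabilized by damping, then the origin is globally asymptotically stable in $X_0\times Z$. In particular, this holds for every zero-state detectable plant of type \textup{(a)}.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:plant}(ii), the contraction argument from the proof of Theorem~\ref{thm:passive} applies with the map $a\mapsto u$ of the plant. It gives a unique solution on an interval whose length depends only on a bound for $\calE_0$. Adding \eqref{eq:key} to $\alpha c$ times the inequality in Lemma~\ref{lem:plant}(i) yields \eqref{eq:energy}. Hence the solution is global. Since $\calE$ is continuous and tends to zero only if $(x_p,z)\to0$, the origin is Lyapunov stable.

By \eqref{eq:energy}, $\ell(\xi)$, $|v|^2$ and $\calD$ are integrable on $(0,\infty)$. By (P1), $\xi$ stays in a compact subset of $\Omega$, so $\ell(\xi(\cdot))$ is uniformly continuous. Barbalat's lemma gives $\xi(t)\to0$, and (P4) gives $w(t)\to0$. Finally, Assumption~\ref{ass:gain} implies $a=v+\gamma h(\xi)\in L^2(0,\infty)$, and Lemma~\ref{lem:plant}(iii) shows that $x_p(t)\to0$.
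\end{proof}

For the flow \eqref{eq:shift}, the assertion $z(t)\in Z$ is recursive feasibility. No model error within Definition~\ref{def:plant} can drive the prediction out of $\Omega$ or its end point out of $\Omega_f$.

It remains to show that the controller does implement MPC. For the problem \eqref{eq:J}, let $V_T(\xi)\coloneqq\inf\{J(\xi,w):(\xi,w)\in Z\}$. Let $V_\infty(\xi)$ be the infimal infinite-horizon cost over all model trajectories in $\Omega$ that start at $\xi$ and have inputs in $U$. We call the problem \emph{convex} if $f$ is linear and $\Omega,\Omega_f,\ell,F$ are convex. In this case, the sublevel sets of the strongly convex function $J(\xi,\cdot)$ are closed by Lemma~\ref{lem:sens}. So there is a unique minimizer $w^\star$ whenever $V_T(\xi)<\infty$. By the same lemma, its residual vanishes. With $\lambda^\star$ and $q^\star$ denoting its adjoint state and output, the MPC law is $\kappa_T(\xi)\coloneqq w^\star(0)=\Pi(q^\star)$.

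\begin{thm}\label{thm:perf}
Let the hypotheses of Theorem~\ref{thm:stable} hold.
\begin{enumerate}[(i)]
\item For the planner of Theorem~\ref{thm:shift} and every plant,
\[
    \int_0^\infty|u-v|^2\dd t\le\frac{4\gamma}{\alpha k}\calE_0,\qquad\int_0^\infty\|e\|_\calW^2\dd t\le\frac\eps\alpha\calE_0 .
\]
If the problem is convex, then $\int_0^\infty|u-\kappa_T(\xi)|^2\dd t\le C(\gamma+\eps)$, where $C$ depends only on the OCP, on $k$ and on a bound for $\calE_0$.
\item Consider any planner and a plant of type \textup{(a)} with $n_p=n$. Suppose that $f=f_p$, $B=B_p$ and $h=B_p^\top\nabla H$ on an open set $\Omega_0\subset\Omega$, and that $\xi(0)=x_p(0)\eqqcolon x_0\in\Omega_0$. Then $x_p=\xi$ and $u=b=v$ as long as $\xi$ stays in $\Omega_0$. If it does so for all times, then
\[
    \calC\coloneqq\int_0^\infty\ell(x_p)+\tfrac\alpha2|u|^2\dd t\le\frac{S(z_0)}{1-\sigma}.
\]
\item For the planner of Theorem~\ref{thm:shift} and $\Omega_0=\Omega$ in \textup{(ii)}, the plant stays in $\Omega$, and $\calC\le J(z_0)$ for every $\eps>0$. If the problem is convex, then
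\begin{equation}\label{eq:regret}
    \calC\le V_T(x_0)+\frac{C\eps}{1+C\eps}\bigl(J(z_0)-V_T(x_0)\bigr),
\end{equation}
where $C$ depends only on the OCP and on a bound for $J(z_0)$. With or without convexity, $\limsup_{T\to\infty}V_T(x_0)\le V_\infty(x_0)$.
\end{enumerate}
\end{thm}
\begin{proof}
The first two bounds in (i) follow from \eqref{eq:energy}. Let the problem be convex. By \eqref{eq:taylor}, $-B^\top\lambda$ is the gradient of the convex function $w\mapsto J(\xi,w)-\frac\alpha2\|w\|^2_\calW$. Hence $\ip{B^\top(\lambda-\lambda^\star)}{w-w^\star}_\calW\le0$. Both $(\xi,w)$ and $(\xi,w^\star)$ lie in $\{J\le\calE_0\}$, so firm nonexpansiveness and \eqref{eq:lip} give
\[
    \alpha\|\bar w-w^\star\|_\calW^2\le\ip{B^\top(\lambda-\lambda^\star)}{\bar w-w^\star}_\calW\le\ip{B^\top(\lambda-\lambda^\star)}e_\calW\le C\|w-w^\star\|_\calW\|e\|_\calW .
\]
The triangle inequality and Young's inequality now yield $\|w-w^\star\|_\calW\le C\|e\|_\calW$. Using \eqref{eq:lip} again, we get
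\begin{equation}\label{eq:errorbound}
    \tfrac\alpha2|q-q^\star|^2\le C\eps\,\calD,
\end{equation}
where $C$ depends only on the OCP and on a bound for $J(z)$. Since $|v-\kappa_T(\xi)|\le|q-q^\star|$, this completes the proof of (i).

In the setting of (ii), $|u-v|\le\gamma|y-h(\xi)|\le C|x_p-\xi|$ on every compact time interval on which $\xi\in\Omega_0$. Hence $|\dot x_p-\dot\xi|\le C|x_p-\xi|$ there, and Gronwall's lemma gives $x_p=\xi$ and $u=b=v$. Inserting $b=v$ into \eqref{eq:HJ}, we obtain
\begin{equation}\label{eq:nominal}
    (1-\sigma)\,\calC+\int_0^\infty\calD\dd t\le S(z_0),
\end{equation}
and $S$ is nonincreasing. This proves (ii) and the first claim of (iii).

To prove \eqref{eq:regret}, note that $t\mapsto V_T(\xi(t))$ is continuous by Lemma~\ref{lem:sens}. At a given time $t$, start a second copy of the planner from $(\xi(t),w^\star)$ and feed it with the continuous input $v(\cdot)$ of the first one. Its model state is again $\xi(\cdot)$. Its cost is at least $V_T(\xi(\cdot))$, with equality at time $t$. Therefore \eqref{eq:HJ}, \eqref{eq:proj} and \eqref{eq:errorbound} give
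\[
    \Dini V_T(\xi)\le-\ell(\xi)+\alpha\bigl(\chi(q^\star)-\ip{q^\star}v\bigr)\le-\ell(\xi)-\tfrac\alpha2|v|^2+\tfrac\alpha2|q-q^\star|^2
\]
and, after integration, $\calC\le V_T(x_0)+C\eps\int_0^\infty\calD$. By \eqref{eq:nominal}, the last integral is at most $J(z_0)-\calC$. Solving for $\calC$ yields \eqref{eq:regret}.

Finally, take any admissible infinite-horizon trajectory $x$ from $x_0$ with finite cost. The argument leading to \eqref{eq:Lambda}, applied to each unit interval, confines it to a compact subset of $\Omega$. Thus $x(\tau)\to0$ by Barbalat's lemma. For large $T$, its restriction to $[0,T]$ ends in $\Omega_f$, and $F(x(T))\to0$. This proves the last claim.
\end{proof}

\begin{rem}
By (iii), if $V_\infty(x_0)<\infty$, a long horizon and a nearly optimal initial plan give a nearly optimal infinite-horizon cost at every optimizer speed. In the convex case, a fast optimizer achieves the same from any feasible initial plan. For the flow \eqref{eq:pd}, the relations $x_p=\xi$ and $u=v$ in (ii) describe exactly the closed loop of \cite{PGS}. Suppose that the internal model agrees with the plant near the origin, as the last part of Lemma~\ref{lem:drift} permits. By Lyapunov stability, the passive controller initialized with $\xi(0)=x_p(0)$ then reproduces that closed loop for all small initial data.
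\end{rem}

\section{Examples}\label{sec:examples}
We first show that Theorem~\ref{thm:stable} has no counterpart for the direct coupling of \cite{PGS}, in which $\xi$ is replaced by $x_p$ in \eqref{eq:pd} and $u=\Pi(q)$.

\begin{prop}\label{prop:obstruction}
Consider the flow \eqref{eq:pd}, where $A+A^\top\preceq0$ and $(B^\top,A)$ is detectable. Suppose that the MPC law supplies power at some state, that is, $\ip{B^\top\bar x}{\kappa(\bar x)}>0$ for some $\bar x$. Then there is a smooth, zero-state detectable plant of type \textup{(a)} with $H=\frac12|\cdot|^2$, $B_p=B$ and $f_p(x)=Ax$ near the origin, for which the direct coupling has a nonzero equilibrium for every $\eps>0$.
\end{prop}
\begin{proof}
Let $g\coloneqq-B\kappa(\bar x)$ and $A_1\coloneqq|\bar x|^{-2}\bigl(g\bar x^\top-\bar xg^\top+\ip g{\bar x}I\bigr)$. Then $A_1\bar x=g$ and $A_1+A_1^\top\prec0$. Take a smooth $\psi:\R^n\to[0,1]$ that vanishes near the origin and satisfies $\psi(\bar x)=1$. Set $f_p(x)\coloneqq(1-\psi(x))Ax+\psi(x)A_1x$. Then $\ip x{f_p(x)}\le0$, and $(\bar x,w^\star(\bar x))$ is an equilibrium for every $\eps$. Now consider a solution of the plant with $u\equiv0$ and $y\equiv0$. On its $\omega$-limit set, the energy is constant, which forces $\psi=0$. Solutions in this set therefore satisfy $\dot x=Ax$ and $B^\top x=0$. They tend to zero by detectability, so the set is $\{0\}$.
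\end{proof}

The example in \cite[Sec.~6]{PGS} uses $A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$ and $\ell=\frac12|\cdot|^2$. Near the origin, $\kappa(x)=-(P_{12}x_1+P_{22}x_2)/\alpha$, where $P=P(T)$ solves
\[
    \partial_TP=A^\top P+PA+I-\tfrac1\alpha PBB^\top P,\qquad P(0)=0 .
\]
A state $\bar x$ as above exists if $P_{12}\ne0$. The function $P_{12}(T)=T^4/(12\alpha)+O(T^5)$ is analytic, so Proposition~\ref{prop:obstruction} applies to all horizons outside a discrete set. The resulting plant is globally stabilized by each of our controllers.

For a controller of arbitrary speed, take as model the Duffing oscillator $f(x)=(x_2,-x_1-\beta x_1^3)$ of the same example, with $\beta\ge0$, $h(x)=x_2$ and $\Omega=\R^2$. By Remark~\ref{rem:terminal}, Assumption~\ref{ass:ocp} can be met, and Assumption~\ref{ass:gain} reduces to $\alpha(k+\gamma)^2\le\frac12$. Hence, for all $\eps$ and $T$, the controller based on \eqref{eq:shift} globally stabilizes this oscillator, and Theorem~\ref{thm:perf}(iii) bounds its cost when $\xi(0)=x_p(0)$. Without retuning, it also globally stabilizes every Duffing oscillator with other positive mass and stiffness parameters.

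The same controller stabilizes the string $\partial_t^2\phi=\partial_\zeta^2\phi$ on $(0,1)$ with $\phi(t,0)=0$, boundary force $u=\partial_\zeta\phi(t,1)$ and output $y=\partial_t\phi(t,1)$, which is a plant of type (b). Indeed, under $u=\Pi(-\gamma y)$, the reflected wave $y+u$ is a continuous function of the incoming wave $y-u$, and it has strictly smaller modulus unless both vanish. Repeated reflection drives the waves to zero pointwise, and in the energy norm by dominated convergence. So the string is stabilized by damping, and Theorem~\ref{thm:stable} applies.

\section{Conclusion}
We showed that constrained MPC with an optimizer of finite speed can be attached to a port-Hamiltonian plant as a passive controller without changing the nominal closed loop. Global stability then follows from the energy balance and from stabilizability by damping. The hypotheses on cost and speed concern only the controller, and for the shifted gradient flow there is no condition on the speed.

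The construction has limits. After initialization, the controller sees the plant only through its port, with an observer gain restricted by Assumption~\ref{ass:gain}. State constraints and the bounds on $\calC$ are guaranteed for the plant only if the model and its initial state are exact. For nonconvex problems, we bound the cost and the optimality residual but do not prove convergence to a global minimizer. We have not addressed discretization of the controller, nor passivity with the primal--dual flow at arbitrary speed.

\end{document}
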